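# ON THE COST OF TIES FOR NONPARAMETRIC BAYES ESTIMATORS WITH RESPECT TO PRIORS COMPARABLE TO A BETA PROCESS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In the random censorship model, Hong and Jung(1998) bounded the mean square error of the beta process estimator of the cumulative hazard by $C/n$ without assuming a continuous failure time distribution. We determine how much the removal of continuity can cost for other priors neutral to the right. We consider Lévy measures obtained from that of a beta process, with bounded $c$ and continuous $\alpha$, by a factor that is continuous in time and bounded away from zero and infinity. On an interval where the probability of being at risk is bounded below, a polynomial rate holding uniformly over continuous distributions implies mean square error $O(1/\log^2 n)$ over all distributions. This cannot be improved. An explicit prior has mean square error $O(1/n)$ over continuous distributions, while its maximal mean square error is of exact order $1/\log^2 n$ when atoms are allowed. A nonincreasing sequence $r_n\ge0$ is an eventual almost sure lower bound for the error, for some such prior and some fixed distribution, if and only if $\sum r_n(\log n)/n<\infty$.

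*Mathematics Subject Classification.* 62G20, 62N02, 40E05.
*Key words and phrases.* Processes neutral to the right, censored data, ties, rates of convergence, Tauberian remainder theorems.

## 1. Introduction and Summary.

Let failure times $X_1,\dots,X_n$ be drawn independently from a distribution function (cdf) $F_0$ with $F_0(0)=0$ and cumulative hazard function (chf) $A_0$. They are censored by an independent sample $C_1,\dots,C_n$ from a cdf $G$, so that the data are $T_i=\min\{X_i,C_i\}$ and $\delta_i=1_{\{X_i\le C_i\}}$. Write $1-H_0=(1-F_0)(1-G)$ and

$$N(s)=\sum_{i=1}^n1_{\{T_i\le s,\ \delta_i=1\}},\qquad Y(s)=\sum_{i=1}^n1_{\{T_i\ge s\}}.$$

We fix $t>0$ and denote the supremum norm on $[0,t]$ by $\|\cdot\|$. For $0<\eta<1$, let $\mathcal P_\eta$ be the set of pairs $(F_0,G)$ with $1-H_0(t-)\ge\eta$.

Susarla and Van Ryzin(1978) proved consistency of the Dirichlet process estimator for continuous $F_0$ and $G$. Hong and Jung(1998) treated the beta process of Hjort(1990) with bounded parameter $c(\cdot)$ and dropped continuity. Their Theorem 2.3 bounds the mean square error at $t$ by $C/n$, with a constant that is uniform over $\mathcal P_\eta$. For the beta process, then, ties in the data cost nothing in the rate.

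Beta processes belong to the class of processes neutral to the right of Doksum(1974). Kim and Lee(2001) found inconsistent priors in this class and gave sufficient conditions for consistency. Kim and Lee(2004) proved a Bernstein–von Mises theorem and constructed priors with posterior rate $n^{-a}$ for each $a\in(0,1/2]$. They assume that $A_0$ is continuous, so these slow rates occur without ties.

Two other results concern ties directly. Dempsey and McCullagh(2017) showed that, among homogeneous priors neutral to the right, essentially only beta processes have predictive distributions that are weakly continuous in the data. Franssen and van der Vaart(2022) found a bias larger than $n^{-1/2}$ for the Pitman–Yor prior at some discrete distributions, but that prior is in general inconsistent at continuous ones. We ask how large the effect of ties can be for a prior that behaves well without them.

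Let the random chf $A$ be a pure jump process with independent increments and Lévy measure

$$\nu(ds,dx)=g_s(x)\,c(s)\,x^{-1}(1-x)^{c(s)-1}\,dx\,d\alpha(s),\qquad 0<x<1. \tag{1.1}$$

The beta process is the case $g\equiv1$. We assume that, for a constant $K\ge2$,

(A1) $\alpha$ is a continuous chf with $\alpha(t)<\infty$, and $c$ is measurable with $0<c(s)\le K$;

(A2) $g$ is measurable, $1/K\le g_s(x)\le K$, and $s\mapsto g_s(x)$ is continuous for each $x$.

We use the customary version of the posterior; see Hjort(1990) or formula (5) of Kim and Lee(2004). Under it, $A$ has independent increments. Its part without fixed jumps has Lévy measure $(1-x)^{Y(s)}\nu(ds,dx)$. At a time $s$ with $\Delta N(s)=k\ge1$ and $Y(s)=y$, it has a fixed jump with density proportional to $g_s(x)x^{k-1}(1-x)^{y-k+c(s)-1}$.

Let $\xi$ have the Beta$(k,y-k+c(s))$ distribution, with mean $\mu=k/(y+c(s))$, and put

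$$e_s(k,y)=\frac{E[(\xi-\mu)g_s(\xi)]}{Eg_s(\xi)},\qquad e_s(0,y)=0,\qquad L_s(\lambda)=\lambda\int_0^1(1-x)^{\lambda-1}g_s(x)\,dx.$$

The posterior mean of $A$ is

$$\hat A_g(u)=\int_0^u\frac{c\,L_s(c+Y)\,d\alpha+dN}{c+Y}+D_n(u),\qquad D_n(u)=\sum_{s\le u}e_s(\Delta N(s),Y(s)). \tag{1.2}$$

The posterior mean of the cdf is the product-integral $\hat F_g(u)=1-\prod_{[0,u]}(1-d\hat A_g)$. Hjort's estimators are $\hat A_1$ and $\hat F_1$. Upper and lower bounds will be stated, respectively, for

$$\mathcal E_n=\|\hat A_g-A_0\|+\|\hat F_g-F_0\|,\qquad \varepsilon_n=\min\{\hat A_g(t)-A_0(t),\ \hat F_g(t)-F_0(t)\}.$$

Good behavior without ties is expressed by the condition

(A3) for some $a>0$ and $C<\infty$, we have $E(\hat A_g(t)-A_0(t))^2\le Cn^{-2a}$ for all $n$, whenever $F_0$ is continuous, $F_0(t)\le1/2$ and $G(t)=0$.

**Definition 1.1.** A nonnegative sequence $(r_n)$ belongs to the class $\mathcal R$ if

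$$\sum_{j\ge2}\ j\max_{2^j\le n<2^{j+1}}r_n<\infty .$$

For nonincreasing sequences this is equivalent to $\sum r_n(\log n)/n<\infty$.

Section 2 shows that (A1)–(A3) imply $E\mathcal E_n^2\le C/\log^2n$ on $\mathcal P_\eta$. Section 3 shows that this order is attained by

$$g_s(x)=1+\tfrac12\sin(b\log^2z),\qquad z=-\log(1-x), \tag{1.3}$$

for any constant $b\ge1$ and any $c,\alpha$ satisfying (A1). At continuous $F_0$, this prior gives an estimator within $O(n^{-2b})$ of Hjort's, and $A(t)$ satisfies a Bernstein–von Mises theorem. The logarithmic error appears when exponential failure times are rounded to a grid of mesh about $(\log^2n)/n$. Section 4 shows that $\mathcal R$ is exactly the class of possible lower bounds at a fixed distribution.

The link between untied and tied data is Tauberian. The logarithmic remainder in Lemma 2.4 and its proof by polynomial approximation go back to Freud(1951) and Korevaar. Oscillations like (1.3) are the classical means of showing that this remainder is sharp; see Korevaar(2004), Chapter VII. What we add is the passage from the risk to a Laplace transform, and from there to matching bounds for the effect of ties.

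Constants $C$, and those implied by $O(\cdot)$, may depend on the prior, $t$ and $\eta$. They do not otherwise depend on $(F_0,G)$.

## 2. Mean square upper bound

Assume (A1) and (A2), and let $(F_0,G)\in\mathcal P_\eta$. Put $H_1(u)=P(T_1\le u,\delta_1=1)$ and $y_0(u)=1-H_0(u-)$, so that $dA_0=dH_1/y_0$ on $[0,t]$. Let

$$d_n=\|N/n-H_1\|+\|Y/n-y_0\|,\qquad \Omega_n=\{Y(t)\ge\eta n/2\}.$$

The uniform error of an empirical cdf exceeds $v$ with probability at most $2e^{-2nv^2}$ (Massart(1990)). Hence

$$P(d_n>v)\le4e^{-nv^2/2},\qquad P(\Omega_n^c)\le4e^{-n\eta^2/8}. \tag{2.1}$$

Since $\hat A_g(t)\le n+K\alpha(t)$ and $A_0(t)\le1/\eta$, the contribution of $\Omega_n^c$ to $E\mathcal E_n^2$ is exponentially small.

If $\xi$ is Beta$(k,m-k)$ with $k\ge1$ and mean $\mu$, integration by parts gives $mE[(\xi-\mu)\varphi(\xi)]=E[\xi(1-\xi)\varphi'(\xi)]$ for polynomials $\varphi$. From this we obtain in turn

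$$E(\xi-\mu)^2\le\frac k{m^2},\qquad E(\xi-\mu)^3\le\frac{2k}{m^3},\qquad E(\xi-\mu)^4\le\frac{9k^2}{m^4}. \tag{2.2}$$

In particular,

$$|e_s(k,y)|\le K^2\sqrt k/y. \tag{2.3}$$

**Lemma 2.1.** *Assume (A1) and (A2). Then $\|\hat F_g-F_0\|\le C\|\hat A_g-A_0\|$, and on $\Omega_n$,*

$$\|\hat A_g-A_0-D_n\|\le C(d_n+1/n). \tag{2.4}$$

*Proof.* Duhamel's equation (Gill and Johansen(1990)) reads

$$\hat F_g(u)-F_0(u)=\int_0^u(1-\hat F_g(s-))\prod_{(s,u]}(1-dA_0)\ d(\hat A_g-A_0)(s).$$

The integrand is a product of two monotone functions with values in $[0,1]$, so integration by parts proves the first assertion. By (1.2),

$$\hat A_g-A_0-D_n=\int\frac{cL_s(c+Y)}{c+Y}\,d\alpha+\int\Big(\frac1{c+Y}-\frac1{ny_0}\Big)dN+\int\frac{d(N/n-H_1)}{y_0}.$$

On $\Omega_n$ the first two terms are $O(1/n)$ and $O(d_n+1/n)$. The third is $O(d_n)$ by integration by parts, because $1/y_0$ is monotone and bounded by $1/\eta$. ∎

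For $g\equiv1$ we have $D_n=0$, so (2.1) and Lemma 2.1 recover the mean square and almost sure consistency stated by Hong and Jung(1998), on $\mathcal P_\eta$. We do not use their martingale argument for almost sure convergence, since the martingale property it invokes holds under the prior predictive law rather than under $F_0$.

**Lemma 2.2.** *Assume (A1)–(A3), with $a\le1/2$ as we may. There are numbers $\kappa_s\in[1/K,K]$ such that*

$$|L_s(\lambda)-\kappa_s|\le C\lambda^{-a},\qquad \lambda\ge1,\quad 0<s\le t. \tag{2.5}$$

*Proof.* Put $\ell_s=\log L_s$. Differentiating $L_s(\lambda)=\lambda\int_0^\infty e^{-\lambda z}g_s(1-e^{-z})\,dz$ shows that $|\ell_s'|\le C/\lambda$ and $|\ell_s''|\le C/\lambda^2$.

For $k=1$ and $\lambda=y-1+c(s)$, the posterior mean of the $i$th power of one minus the jump is

$$\frac{E[(1-\xi)^ig_s(\xi)]}{Eg_s(\xi)}=\frac{\lambda}{\lambda+i}\,\frac{L_s(\lambda+i)}{L_s(\lambda)}. \tag{2.6}$$

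Taking $i=1$, we get for $y\ge2$

$$e_s(1,y)=\frac\lambda{\lambda+1}\Big(1-\frac{L_s(\lambda+1)}{L_s(\lambda)}\Big)=\ell_s(y-1)-\ell_s(y)+O(y^{-2}). \tag{2.7}$$

Fix $s\in(0,t]$, $\sigma\in[1/2,1]$ and a large $n$. By (A2) and dominated convergence, there is $s'\in(0,s)$ such that $|\ell_u(y)-\ell_s(y)|\le n^{-2}$ for $u\in[s',s]$ and $y=1,\dots,n$. Let $F_0$ be continuous, with mass $1-\sigma$ on $(s',s)$ and mass $\sigma$ beyond $t$. Take $G(t)=0$ and $\eta=1/2$.

Almost surely the failures in $[0,t]$ are distinct, with risk sets of sizes $n,n-1,\dots,Y(t)+1$. So on $\Omega_n$ the terms (2.7) telescope:

$$D_n(t)=\ell_s(Y(t))-\ell_s(n)+O(1/n)=\ell_s(\sigma n)-\ell_s(n)+O(d_n+1/n).$$

Together with (2.1), (2.4) and (A3), this gives $|\ell_s(\sigma n)-\ell_s(n)|\le Cn^{-a}$.

The bounds on $\ell_s$ and $\ell_s'$ extend this inequality to all real $n\ge1$. Summing over dyadic intervals, we find $|\ell_s(\lambda')-\ell_s(\lambda)|\le C\lambda^{-a}$ for $\lambda'\ge\lambda\ge1$. This implies (2.5). ∎

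**Remark 2.3.** Condition (A3) is used below only through (2.5). If $g$ does not depend on $s$, one true distribution suffices. Suppose that $F_0$ is continuous, $\sigma_0=1-F_0(t)\in(0,1)$, $G(t)=0$, and $E(\hat A_g(u)-A_0(u))^2=O(n^{-2a})$ for each $u\le t$, where $0<a\le1/2$. The same telescoping gives $\ell(\sigma\lambda)-\ell(\lambda)=O(\lambda^{-a})$ for each $\sigma\in[\sigma_0,1]$. Hence $\ell_\infty(\lambda)=\lim_j\ell(\sigma_0^{-j}\lambda)$ exists and equals $\ell(\lambda)+O(\lambda^{-a})$. It satisfies $\ell_\infty(\sigma\lambda)=\ell_\infty(\lambda)$ for all these $\sigma$, so it is constant, and (2.5) follows.

**Lemma 2.4.** *Assume (A2) and (2.5). The function $h(u)=\frac12\int_0^u(u-x)^2(g_s(x)-\kappa_s)\,dx$ satisfies*

$$|h(u)|\le Cu^3/\log^3(e/u),\qquad 0<u\le1.$$

*Proof.* Since $|h(u)|\le Ku^3$, we may suppose that $u$ is small. The substitution $x=1-v^u$ gives

$$h(u)=\frac{u^3}2\int_0^1f(v)q(v)\,dv,$$

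where

$$f(v)=v^{u-1}\Big(1-\frac{1-v^u}u\Big)_+^2,\qquad q(v)=g_s(1-v^u)-\kappa_s.$$

By (2.5), for every integer $j\ge0$,

$$\Big|\int_0^1v^jq(v)\,dv\Big|=\frac{|L_s((j+1)/u)-\kappa_s|}{j+1}\le Cu^a. \tag{2.8}$$

For $u\le1/2$ the function $f$ vanishes on $[0,1/4]$. Moreover $f'$ is absolutely continuous, and the total variation $V$ of $f''$ is bounded uniformly in $u$. Jackson's theorem in $L^1[0,1]$ provides, for every $d\ge3$, a polynomial $P$ of degree at most $d$ with $\|f-P\|_1\le CVd^{-3}$ (DeVore and Lorentz(1993), Chapter 7).

The $m$th Legendre polynomial on $[0,1]$ is bounded by $1$, and the absolute values of its coefficients sum to $\sum_j\binom mj\binom{m+j}j\le6^m$. Expanding $P$ in these polynomials shows that the absolute values of its coefficients sum to at most $(d+1)^26^d\|P\|_1\le Ce^{2d}$. Thus (2.8) yields

$$|h(u)|\le Cu^3(d^{-3}+e^{2d}u^a).$$

Take $d=\lfloor(a/4)\log(1/u)\rfloor$. ∎

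**Lemma 2.5.** *Assume (A1), (A2) and (2.5). For $1\le k\le y$ and $y\ge3$,*

$$|e_s(k,y)|\le\frac Cy\min\Big\{\sqrt k,\ \frac{k^2}{\log^3y}\Big\}. \tag{2.9}$$

*Proof.* By (2.3) we may suppose that $y$ is large and $k\le\log^2y$. Put $m=y+c(s)$ and $l=m-k$, and let $f$ now be the Beta$(k+1,l+1)$ density. The density of $\xi$ multiplied by $x-\mu$ equals $-\mathrm{var}(\xi)f'(x)$. With $h$ as in Lemma 2.4, three integrations by parts give

$$E[(\xi-\mu)g_s(\xi)]=-\mathrm{var}(\xi)\int_0^1f'h'''=\mathrm{var}(\xi)\int_0^1f^{(4)}h. \tag{2.10}$$

The boundary terms vanish because $h,h',h''$ vanish at $0$ and $l>4$.

Let $W(x)=|mx-k|+\sqrt k$. We have $x(1-x)(\log f)'=k-mx$, and for $j=2,3,4$,

$$x^j(1-x)^j|(\log f)^{(j)}|\le6(k+mx)\le12W^j.$$

It follows that $|f^{(4)}|\le CW^4x^{-4}(1-x)^{-4}f$.

For $i=0,1$, the function $x^{i-1}(1-x)^{-4}f$ is at most $C(m/k)^{1-i}$ times the Beta$(k+i,l-3)$ density. That distribution has mean $k/m+O(1/m)$, so by (2.2) it gives $W^4$ an expectation of at most $Ck^2$. Therefore

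$$\int_0^1x^3|f^{(4)}|\le Ckm,\qquad \int_0^1x^4|f^{(4)}|\le Ck^2.$$

Considering $x\le y^{-1/2}$ and $x>y^{-1/2}$ separately, Lemma 2.4 gives $|h(x)|\le Cx^3(\log^{-3}y+x\sqrt y)$. Substituting in (2.10), we obtain

$$|e_s(k,y)|\le\frac{Ck}{m^2}\Big(\frac{km}{\log^3y}+k^2\sqrt y\Big)\le\frac{Ck^2}{y\log^3y}. \qquad ∎$$

The two bounds in (2.9) meet when the multiplicity of the tie is $\log^2y$. To measure the mass of atoms near this critical size, put $\chi(w)=\min\{w,w^{-1/2}\}$, $\chi(0)=0$, and

$$\rho_n=\frac1{\log^3n}+\frac1{\log n}\int_0^t\chi\Big(\frac{n\,\Delta H_1(s)}{\log^2n}\Big)dH_1(s),\qquad n\ge3. \tag{2.11}$$

**Theorem 2.6.** *Assume (A1)–(A3). For all $(F_0,G)\in\mathcal P_\eta$ and $n\ge3$,*

$$E\mathcal E_n^2\le C\rho_n^2\le\frac{4C}{\log^2n}.$$

*Proof.* Let $\phi_n(k)=\min\{\sqrt k,k^2/\log^3n\}$ and $U_n=n^{-1}\sum_{s\le t}\phi_n(\Delta N(s))$. For large $n$, Lemmas 2.1, 2.2 and 2.5 give

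$$\mathcal E_n\le C(U_n+d_n+1/n)\quad\text{on }\Omega_n. \tag{2.12}$$

The function $\phi_n$ is Lipschitz with constant $2$, so changing one observation changes $U_n$ by at most $4/n$. The bounded differences inequality (McDiarmid(1989)) gives

$$P(|U_n-EU_n|>v)\le2e^{-nv^2/8}. \tag{2.13}$$

Given $(T_1,\delta_1)=(s,1)$, the variable $k=\Delta N(s)$ is one plus a binomial variable with parameters $n-1$ and $\Delta H_1(s)$. Its conditional moments satisfy

$$Ek\le1+n\Delta H_1(s),\qquad Ek^{-1/2}\le(n\Delta H_1(s))^{-1/2}.$$

By exchangeability,

$$EU_n=E\Big[1_{\{T_1\le t,\ \delta_1=1\}}\min\Big\{\Delta N(T_1)^{-1/2},\ \frac{\Delta N(T_1)}{\log^3n}\Big\}\Big]\le\rho_n. \tag{2.14}$$

The theorem follows from (2.1) and (2.12)–(2.14), since $\log^{-3}n\le\rho_n\le2/\log n$. ∎

**Remark 2.7.** The lower bound on $g$ cannot simply be deleted. For $g=1_{(0,1/2)}$ we have $L(\lambda)=1-2^{-\lambda}$, and the first equality in (2.7) leads to (A3). Yet no jump of $\hat A_g$ exceeds $1/2$, so the estimator is inconsistent at an atom of hazard $3/4$.

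In the other direction, suppose (A1), (A2) and $|g_s(x)-\kappa_s|\le C\sqrt x$. The Cauchy–Schwarz inequality then gives $|e_s(k,y)|\le Ck/y^{3/2}$, and $E\mathcal E_n^2\le C/n$ on all of $\mathcal P_\eta$.

## 3. Mean square lower bound

In this section (A1) holds and $g$ is given by (1.3), so that (A2) holds as well. We first show that samples without ties hardly distinguish this prior from the beta process.

**Lemma 3.1.** *For $g$ in (1.3), $|L(\lambda)-1|\le C\lambda^{-3b}$ for $\lambda\ge1$.*

*Proof.* We have

$$L(\lambda)-1=\frac\lambda2\,\mathrm{Im}\int_0^\infty\exp(-\lambda z+ib\log^2z)\,dz.$$

At $z=re^{-i\vartheta}$ with $0\le\vartheta\le3/2$, the integrand has modulus $r^{2b\vartheta}e^{-\lambda r\cos\vartheta}$. Since $\cos(3/2)>0$, Cauchy's theorem allows us to move the path to the ray $\vartheta=3/2$. There the integral is $O(\lambda^{-1-3b})$. ∎

**Theorem 3.2.** *Assume (A1) and (1.3). Let $(F_0,G)\in\mathcal P_\eta$ with $F_0$ continuous. Then $\|\hat A_g-\hat A_1\|\le Cn^{-2b}$ almost surely on $\Omega_n$, and*

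$$E\mathcal E_n^2\le C/n.$$

*In particular (A3) holds with $a=1/2$. Moreover, almost surely, the posterior law of $\sqrt n(A(t)-\hat A_g(t))$ converges weakly to $N(0,\int_0^tdA_0/y_0)$.*

*Proof.* Almost surely the failures are distinct. By (2.7) and Lemma 3.1, $e_s(1,y)=O(y^{-3b})$. On $\Omega_n$, therefore, both $\|D_n\|$ and $\|\hat A_g-\hat A_1\|$ are $O(n^{1-3b})=O(n^{-2b})$. The risk bound follows from Lemma 2.1 and (2.1).

By (2.6) with $i=1,2$, each fixed jump has posterior variance $y^{-2}+O(y^{-3})$. By (A2), its third moment is $O(y^{-3})$. On $\Omega_n$, the remaining part of $A(t)$ is nonnegative with posterior mean $O(1/n)$. Since $n\int_0^tY^{-2}dN\to\int_0^tdA_0/y_0$ almost surely, Lyapunov's theorem completes the proof. ∎

We now introduce atoms. Let $\mathcal Q$ be the set of numbers $1-e^{-z}$ with

$$z=\exp\big(-\sqrt{(2m+1)\pi/b}\,\big),\qquad m=0,1,2,\dots.$$

At these points $g$ crosses the level $1$ upward. They decrease to zero, and the ratio of consecutive ones tends to $1$. Define

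$$\bar e_s(p,y)=Ee_s(k,y),\qquad k\sim\text{Binomial}(y,p).$$

Lemma 3.1 implies (2.5). Using Lemma 2.5, $E\sqrt k\le\sqrt{yp}$ and $Ek^2\le yp(1+yp)$, we get for $y\ge3$

$$|\bar e_s(p,y)|\le Cp\Big\{\frac1{\log^3y}+\frac1{\log y}\,\chi\Big(\frac{yp}{\log^2y}\Big)\Big\}. \tag{3.1}$$

**Lemma 3.3.** *Assume (A1) and (1.3). For each $M>1$ there are $\gamma_M>0$ and $y_M$ such that*

$$\bar e_s(p,y)\ge\gamma_M\,p/\log y$$

*for all $s$, whenever $y\ge y_M$, $p\in\mathcal Q$ and $1/M\le yp/\log^2y\le M$.*

*Proof.* Consider any sequence of triples $(s,p,y)$ with $p\in\mathcal Q$, $y\to\infty$ and $yp/\log^2y\to w\in(0,\infty)$. By compactness it suffices to show that $\bar e_s(p,y)(\log y)/p$ has a positive limit.

Put $\sigma=\sqrt{p/y}$ and $\tau=2b/\sqrt w$. Then $\sigma/p\sim1/(\sqrt w\log y)$ and $\log(1/p)\sim\log y$. The phase $\theta(x)=b\log^2z$ has derivative $2b\log z/(z(1-x))$, so $\sigma\theta'(p+\sigma u)\to-\tau$ locally uniformly in $u$. Since $\theta(p)$ is an odd multiple of $\pi$,

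$$g(p+\sigma u)\longrightarrow1+\tfrac12\sin\tau u\quad\text{locally uniformly.}$$

Let $Z$ be standard normal. Suppose first that $k$ is nonrandom and $(k/y-p)/\sigma\to u$. Then $(\mu-p)/\sigma\to u$, and $(\xi-\mu)/\sigma$ converges in law to $Z$ with bounded second moments. With $\beta=\frac12e^{-\tau^2/2}$, it follows that

$$\frac{e_s(k,y)}\sigma\longrightarrow\frac{E[Z(1+\frac12\sin\tau(u+Z))]}{E[1+\frac12\sin\tau(u+Z)]}=\frac{\beta\tau\cos\tau u}{1+\beta\sin\tau u}.$$

For binomial $k$, the variable $(k/y-p)/\sigma$ converges in law to $Z$, and $E(e_s(k,y)/\sigma)^2\le K^4$ by (2.3). Hence

$$\frac{\bar e_s(p,y)}\sigma\longrightarrow J=E\,\frac{\beta\tau\cos\tau Z}{1+\beta\sin\tau Z}.$$

To see that $J>0$, write $\beta=2\zeta/(1+\zeta^2)$ with $0<\zeta<1$. Then $1+\beta\sin v=|1-i\zeta e^{iv}|^2/(1+\zeta^2)$. Logarithmic differentiation gives

$$\frac{\beta\cos v}{1+\beta\sin v}=-2\,\mathrm{Re}\sum_{m\ge1}i^{m+1}\zeta^me^{imv}.$$

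Putting $v=\tau Z$ and taking expectations, we get

$$J=2\tau\sum_{j\ge0}(-1)^j\zeta^{2j+1}e^{-(2j+1)^2\tau^2/2}.$$

The terms alternate and strictly decrease in absolute value, so $J>0$. The required limit is $J/\sqrt w$. ∎

**Lemma 3.4.** *Assume (A1) and (1.3), and let $(F_0,G)\in\mathcal P_\eta$. Suppose that $A_0$ consists on $[0,t]$ of jumps $p_i$ at finitely or infinitely many points $t_1<t_2<\cdots$ of $(0,t)$. Put*

$$\bar D_n=\sum_i\bar e_{t_i}(p_i,Y(t_i)).$$

*Let $x_n$ be numbers with $x_n\to0$ and $n^{1/4}x_n\to\infty$. For all $n$ beyond a threshold not depending on $(F_0,G)$, if $\bar D_n\ge x_n$ on $\Omega_n$, then*

$$P(\varepsilon_n<\eta x_n/2)\le Ce^{-n^{1/4}}.$$

*Proof.* Given what is observed strictly before $t_i$, the count $\Delta N(t_i)$ is Binomial$(Y(t_i),p_i)$. Write $e_i=e_{t_i}(\Delta N(t_i),Y(t_i))$. The variables

$$M_i=\sqrt n\,1_{\{Y(t_i)\ge\eta n/2\}}\big(e_i-\bar e_{t_i}(p_i,Y(t_i))\big)$$

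are martingale differences. By (2.3), they are bounded by $C$ and have conditional variances at most $Cp_i$. Hence the conditional means of $e^{\pm M_i}$ are at most $e^{Cp_i}$. Since $\sum p_i\le1/\eta$, it follows that $E\exp(\pm\sum M_i)\le C$, by Fatou's lemma if the sum is infinite.

By Markov's inequality and (2.1), outside an event of probability $Ce^{-n^{1/4}}$ we have

$$\Omega_n,\qquad d_n\le n^{-1/4},\qquad |D_n(t)-\bar D_n|\le n^{-1/4}.$$

We work on this set. Lemma 2.1 gives

$$\hat A_g(t)-A_0(t)=\bar D_n+O(n^{-1/4}). \tag{3.2}$$

Let $\mu_i=\Delta\hat A_1(t_i)$. Then $1-\mu_i\ge Y(t)/n\ge\eta/2$ and $\sum\mu_i\le2/\eta$. Also $|e_i|\le C\min\{\mu_i,n^{-1/2}\}$ by (2.3). For large $n$, therefore,

$$\log(1-\mu_i)-\log(1-\mu_i-e_i)=e_i+O(n^{-1/2}\mu_i).$$

The continuous parts of $\hat A_1$ and $\hat A_g$ are $O(1/n)$. Lemma 2.1 for the beta process gives $\hat F_1(t)=F_0(t)+O(n^{-1/4})$, and $1-F_0(t)\ge\eta$. Summing over $i$, we obtain

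$$\log\frac{1-F_0(t)}{1-\hat F_g(t)}=\bar D_n+O(n^{-1/4}). \tag{3.3}$$

For large $n$, (3.2) and (3.3) imply $\varepsilon_n\ge\eta x_n/2$. ∎

**Theorem 3.5.** *Assume (A1) and (1.3), and let $0<\eta<1$. There is $\gamma>0$ such that, for all large $n$,*

$$\frac\gamma{\log^2n}\le\sup_{\mathcal P_\eta}E(\hat A_g(t)-A_0(t))^2\le\frac C{\log^2n}.$$

*The same holds for $\hat F_g(t)-F_0(t)$. The lower bounds hold already for geometric failure times, depending on $n$, with no censoring on $[0,t]$.*

*Proof.* The upper bounds follow from Theorems 2.6 and 3.2.

For large $n$, choose $p\in\mathcal Q$ with $1\le np/\log^2n\le2$, and put $m=\lfloor(1-\eta)/p\rfloor$. Let $F_0$ have mass $p(1-p)^{i-1}$ at $it/(m+\frac12)$ for $i\ge1$, and let $G(t)=0$. There are $m$ atoms in $[0,t]$, each of hazard $p$, and $1-F_0(t)\ge1-mp\ge\eta$.

On $\Omega_n$, all the ratios $Y(t_i)p/\log^2Y(t_i)$ with $i\le m$ lie in $[\eta/2,3]$. Lemma 3.3 with $M=3/\eta$ gives

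$$\bar D_n\ge\frac{\gamma_M\,mp}{\log n}\ge\frac{\gamma_M(1-\eta)}{2\log n}.$$

Lemma 3.4 now proves both lower bounds. ∎

## 4. Almost sure rates

The distribution in Theorem 3.5 changes with $n$. A fixed distribution must share its mass among the critical atom sizes of all sample sizes. We show that this is the only restriction.

**Theorem 4.1.** *Assume (A1)–(A3), and let $(F_0,G)\in\mathcal P_\eta$. The sequence $(\rho_n)$ in (2.11) belongs to $\mathcal R$, and almost surely $\mathcal E_n\le C\rho_n$ for all large $n$.*

*Proof.* Apply (2.1) and (2.13) with $v=n^{-1/4}$. The almost sure bound follows from (2.12), (2.14) and the Borel–Cantelli lemma.

For $2^j\le n<2^{j+1}$ we have

$$j\rho_n\le\frac C{j^2}+C\int_0^t\chi\big(2^jj^{-2}\Delta H_1(s)\big)\,dH_1(s).$$

The numbers $2^j/j^2$ increase by a factor of at least $9/8$ at each step from $j=3$ on. Hence $\sum_j\chi(2^jj^{-2}p)$ is bounded uniformly in $p\ge0$. Summing over $j$ proves that $(\rho_n)\in\mathcal R$. ∎

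**Theorem 4.2.** *Assume (A1) and (1.3), and let $(r_n)\in\mathcal R$. There is a discrete $F_0$ with $F_0(t)\le1/2$ such that, for every $G$ with $G(t-)<1$, the following hold.*

(i) *Almost surely, $\varepsilon_n\ge r_n$ for all large $n$.*

(ii) *The mean square errors of $\hat A_g(t)$ and $\hat F_g(t)$ are at least $r_n^2$ for all large $n$.*

(iii) *Almost surely, the posterior probability of $\{A(t)\le A_0(t)+r_n\}$ tends to zero.*

*Proof.* The numbers $u_j=j\max_{2^j\le n<2^{j+1}}r_n$ are summable. Choose a summable sequence $v_j\ge j^{-3/2}$ with $u_j=o(v_j)$, and put $m_j=\sum_iv_i2^{-|i-j|/4}$. Then

$$\sum_jm_j<\infty,\qquad m_j\ge j^{-3/2},\qquad u_j=o(m_j),\qquad m_i\le2^{|i-j|/4}m_j. \tag{4.1}$$

For each $i\ge i_0$, choose $q_i\in\mathcal Q$ with $1\le2^iq_i/i^2\le2$. Form a block of $\lceil m_i/q_i\rceil$ atoms, each of hazard $q_i$. If $i_0$ is large enough, these choices are possible, block $i$ has total hazard in $[m_i,2m_i]$, and all blocks together have hazard at most $1/2$. Place the blocks one after another at arbitrary increasing points of $(0,t)$, and put the remaining mass of $F_0$ at $t+1$. Then $(F_0,G)\in\mathcal P_\eta$ with $\eta=(1-G(t-))/2$.

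Let $2^j\le n<2^{j+1}$ with $j$ large, and suppose that $\Omega_n$ occurs. At an atom of block $i$ with risk set of size $y$, the ratio $w=yq_i/\log^2y$ lies between two positive constant multiples of $2^{j-i}(i/j)^2$. Since $\max\{i/j,j/i\}\le1+|i-j|$, we have $\chi(w)\le C2^{-|i-j|/3}$.

By Lemma 3.3, block $j$ contributes at least $\gamma m_j/j$ to $\bar D_n$, where $\gamma>0$ is a constant. By (3.1) and (4.1), the blocks with $|i-j|>R$ contribute in absolute value at most

$$\frac C{j^3}+\frac Cj\sum_{|i-j|>R}2^{-|i-j|/3}m_i\le\frac C{j^3}+C2^{-R/12}\,\frac{m_j}j.$$

Fix $R$ so that the last term is at most $\gamma m_j/(4j)$. For $0<|i-j|\le R$, the ratio $w$ stays in a fixed compact subset of $(0,\infty)$. By Lemma 3.3, these blocks contribute a nonnegative amount once $j$ is large. Since $j^{-3}=o(m_j/j)$, we conclude that for large $n$

$$\bar D_n\ge x_n:=\frac{\gamma m_j}{2j}\quad\text{on }\Omega_n.$$

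By (4.1), we have $x_n\to0$, $n^{1/4}x_n\to\infty$ and $r_n=o(x_n)$. Lemma 3.4 gives (ii), and with the Borel–Cantelli lemma it gives (i).

By (A2) and (2.2), each fixed jump has posterior variance at most $K^2k/y^2$. On $\Omega_n$, the remaining part of $A(t)$ has posterior variance $O(n^{-2})$. Thus the posterior variance of $A(t)$ is $O(1/n)$. Almost surely its posterior mean eventually exceeds $A_0(t)+\eta x_n/2$, so Chebyshev's inequality proves (iii). ∎

Combining Theorems 2.6, 3.2, 4.1 and 4.2, we obtain the following.

**Corollary 4.3.** *For a nonnegative sequence $(r_n)$ the following are equivalent.*

(a) *$(r_n)\in\mathcal R$.*

(b) *For some prior satisfying (A1)–(A3) and some $(F_0,G)$ with $H_0(t-)<1$, almost surely $\mathcal E_n\ge r_n$ for all large $n$.*

(c) *For some such prior and pair, $E\mathcal E_n^2\ge r_n^2$ for all large $n$.*

For example, the error can eventually stay above $(\log n)^{-2}(\log\log n)^{-2}$, but not above $(\log n)^{-2}(\log\log n)^{-1}$. At each fixed pair it is almost surely $o(1/\log n)$. No smaller order holds for all pairs, because every nonnegative sequence that is $o(1/\log n)$ belongs to $\mathcal R$ after being set to zero off a sufficiently sparse subsequence.
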